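# When Is a Compositional Constraint an Ordinary Expectation Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex functions of the form $\ell(\mathbb E\,h(x;\xi))$, which serve as objectives and constraints in stochastic compositional optimization. In the usual applications, a few auxiliary variables turn such a function into an ordinary convex program with expectation constraints, without knowledge of the distribution. We ask whether this is always possible. We prove that it is possible in two settings, neither of which needs a convex outer function. One variable suffices for a single inner mean that depends on $x$ through linear scores, if the composition is convex for all features. Finitely many variables suffice for every smooth, strongly convex composition. In general the answer is negative. We give a smooth convex composition with two decision variables and two inner means that has no such reformulation on a compact domain. This persists if one allows a constant-factor error, together with either infinitely many constraints or mini-batches of any fixed size. For a $2\times2$ determinant of means, we determine the number of variables required up to a doubly logarithmic factor.

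## I. Introduction

Thomdapu, Harshvardhan and Rajawat [1] study convex programs whose objective and constraints are built from functions
$$
L_P(x)=\ell\big(\mathbb E_P[h(x;\xi)]\big),\qquad x\in\mathcal X. \tag{$\mathcal P$}
$$
Here $\mathcal X\subset\mathbb R^n$ is compact and convex, $h$ takes values in $\mathbb R^d$, and the law $P$ of the sample $\xi\in\Xi$ is unknown. They assume that $L_P$ is convex, but not that $\ell$ or $h$ is. Their motivation is that methods for ordinary expectation constraints, such as [2], do not apply to $(\mathcal P)$.

Those methods could still apply after a reformulation. Suppose that, for every $P$,
$$
L_P(x)=\min_{u}\big\{\mathbb E_P[\Phi_0(x,u;\xi)]\;:\;\mathbb E_P[\Phi_j(x,u;\xi)]\le0\ \text{ for all } j\in\mathcal J\big\}, \tag{1}
$$
where $u\in\mathbb R^k$, and the integrands are jointly convex in $(x,u)$ and do not depend on $P$. We call (1) a *lift*. A lift provides unbiased stochastic subgradients and removes the need to track the inner mean.

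Lifts are easy to find for the fairness and regression models of [1] (see Sec. II). A lift forces $L_P$ to be convex for every $P$. Is this necessary condition sufficient? If it were, convex compositional constraints would add nothing to ordinary ones.

Our contributions are the following.

- For one inner mean of linear scores, we characterize all outer functions that give a convex composition. All of them share one lift, with one variable and one constraint (Theorem 1).
- For any number of inner means, every smooth, strongly convex composition has an exact lift with finitely many variables and constraints (Theorem 2).
- Strong convexity cannot be weakened to convexity, even for $n=d=2$ (Theorem 3).
- Theorem 1 fails for three inner means. A determinant of means with $N$ labels needs $\Omega(\log N/\log\log N)$ variables, and $O(\log N)$ suffice up to any relative error (Theorem 4).

### A. Related Work

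The unconstrained compositional problem was analyzed in [3]. Zhang and Lan [4], and Yang et al. [5] for constraints, remove the composition by Fenchel duality. They require convex layers, and a monotone outer function unless the inner one is affine. Theorems 1 and 2 go beyond this class. Theorem 3 shows that no finite-dimensional convex–concave reformulation with compact primal domain and one sample per integrand covers the class of [1].

Particular lifts are classical, notably for conditional value-at-risk [6] and optimized certainty equivalents [7]. The closest work to Theorem 1 concerns quasi-arithmetic means $\varphi^{-1}(\mathbb E\varphi(Z))$. Their convexity is characterized in [8, Thm. 106], and its relation to joint convexity of $(\varphi(z)-\varphi(u))/\varphi'(u)$ goes back to Losonczi [9]. Our envelope construction is related to those of Páles and Pasteczka [10] and to Debreu's least concave utilities [11]. Theorem 1 allows an arbitrary outer function, vector scores, labels and nonsmooth $\varphi$.

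Lower bounds on the dimension of convex losses appear in property elicitation [12], which also exploits convexity under mixing of distributions. The bounds of [12] come from the codimension of flats in level sets, so they cannot exceed $d$ for a function of $d$ means. Our obstruction comes from joint convexity with the decision variable.

Theorems 2 and 3 parallel results on semidefinite lifts, which exist under positive curvature [13] but not in general [14]. The proofs are unrelated. We borrow a packing argument from Danzer and Grünbaum [15] and a folding factorization from Hrubeš [16].

Sec. II presents four examples, Sec. III states the results, and Sec. IV concludes. Proofs are in the appendices.

**Notation.** We write $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. "Every $P$" means every finitely supported law on $\Xi$. The lifts we construct also hold for other laws when the expectations exist.

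## II. Motivating Examples

### A. Fair classification

Let $a$ be a feature vector, and let $\mathbb 1_\pm$ indicate two groups of positive probability. The first fairness surrogate in [1] includes a constraint of the form
$$
\frac{\mathbb E[\mathbb 1_+[1+a^\top x]_+]}{\mathbb E[\mathbb 1_+]}+\frac{\mathbb E[\mathbb 1_-[1-a^\top x]_+]}{\mathbb E[\mathbb 1_-]}\le t .
$$
Its outer function is not convex. Nevertheless, it is equivalent to the convex constraints $u_++u_-\le t$ and $\mathbb E[\mathbb 1_\pm([1\pm a^\top x]_+-u_\pm)]\le0$.

### B. Sparse additive models

The regression penalty in [1] has a concave outer function, but
$$
\sqrt{\mathbb E[(a^\top x)^2]}=\inf_{u>0}\ \mathbb E\Big[\frac{(a^\top x)^2}{2u}+\frac u2\Big],
$$
and the integrand is jointly convex. Theorem 1 explains why such a formula must exist.

### C. A product of two means

Let $\mathcal X$ be the closed unit disc. For $i\ge1$ put
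$$
x^i=(\cos 2^{-i},\sin 2^{-i}),\qquad z_i(x)=\langle x^i,x\rangle-\cos 2^{-i-2}.
$$
The caps $\{x\in\mathcal X:z_i(x)>0\}$ are disjoint, because their arcs are. Let $\Xi\subset\mathbb R^2$ consist of $0$ and the points $(2^{-i},0)$ and $(0,2^{-i})$. Set $h(x;0)=0$ and
$$
h(x;\xi)=[z_i(x)]_+^3\,\xi\quad\text{if }\|\xi\|=2^{-i},\qquad \ell(y)=y_1|y_2|^{\pi}. \tag{2}
$$
If $\alpha_i$ and $\beta_i$ are the masses of $(2^{-i},0)$ and $(0,2^{-i})$, then
$$
L_P(x)=\sum_i g_i(x)\,\alpha_i\beta_i^{\pi},\qquad g_i=\big(2^{-i}[z_i]_+^3\big)^{1+\pi}\in[0,1].
$$
This function is convex for every $P$.

### D. A determinant of means

Let $\mathcal X=[1,2]^2$ and $\xi=(r_0,r_1,r_2,s)\in[0,1]^4$. Set
$$
\omega(x;\xi)=r_0r_1^{x_1}r_2^{x_2},\qquad h=\omega\cdot(1,s,s^2),\qquad \ell(y)=y_1y_3-y_2^2. \tag{3}
$$
Then $L_P$ is the determinant of a weighted moment matrix. For independent samples $\xi,\xi'$,
$$
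L_P(x)=\tfrac12\,\mathbb E\big[\omega(x;\xi)\,\omega(x;\xi')\,(s-s')^2\big]. \tag{4}
$$
Each product $\omega\omega'$ is zero or the exponential of an affine function. Hence $L_P$ is convex for every $P$.

## III. Convex Lifts

### A. Definitions

A *convex system* with $k$ variables and batch size $b$ consists of a compact convex set $\mathcal W\subset\mathcal X\times\mathbb R^k$ and functions $\Phi_j(w;\xi_1,\dots,\xi_b)$, $j\in\mathcal J$, that are continuous and convex in $w\in\mathcal W$. The index set $\mathcal J$ may be infinite. The feasible set is
$$
K(P)=\{w\in\mathcal W:\ \mathbb E_{P^{\otimes b}}[\Phi_j(w;\cdot)]\le0\ \text{ for all }j\in\mathcal J\}.
$$
For $\kappa\ge1$, the system *$\kappa$-represents the level $t>0$* if, for every $P$,
$$
\{x:L_P(x)\le t\}\ \subset\ \{x:(x,u)\in K(P)\text{ for some }u\}\ \subset\ \{x:L_P(x)\le\kappa t\}. \tag{5}
$$

In a lift (1) we likewise require $(x,u)$ to range over a compact convex set and the integrands to be continuous in $(x,u)$. Compactness is also assumed in [1], [2]. Adding the constraint $\mathbb E_P[\Phi_0]-t\le0$ to a lift gives a system with $b=1$ that $1$-represents the level $t$. So does any formula $L_P(x)=\min_u\sup_v\mathbb E_P[\Phi(x,u,v;\xi)]$ of this kind, with one constraint for each $v$.

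### B. Assumptions

**A1 (convexity).** $L_P$ is convex on $\mathcal X$ for every $P$.

**A2 (smoothness).** $\mathcal X$ has nonempty interior, $\Xi$ is a compact metric space, and $\ell\in C^2(\mathbb R^d)$. Each $h(\cdot;\xi)$ is $C^2$ near $\mathcal X$, and $h,\nabla_xh,\nabla_x^2h$ are continuous on $\mathcal X\times\Xi$.

**A3 (score convexity).** We have $h(x;\xi)=\varphi(Ax+a_0,s)$ with $\xi=(A,a_0,s)$, where the score $Ax+a_0$ lies in an open convex set $\mathcal Z$. For all finite lists of probability weights $p_i>0$ and labels $s_i$, the function
$$
(z_1,\dots,z_m)\mapsto \ell\Big(\sum_i p_i\varphi(z_i,s_i)\Big) \tag{6}
$$
is convex on $\mathcal Z^m$.

Assumption A3 says that A1 holds for all features. Examples (2) and (3) satisfy A1 and A2. Example (3) also satisfies A3, with label $(r_0,s)$ and $\varphi=r_0e^z(1,s,s^2)$; a sample with $r_1r_2=0$ is treated as having $r_0=0$.

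### C. One Inner Mean

Let $d=1$. Let $I$ be the convex hull of the range of $\varphi$, and let $Y$ be its interior. We consider outer functions that are continuous on $I$ and have a locally Lipschitz derivative on $Y$.

**Theorem 1.** *Suppose that every $\varphi(\cdot,s)$ is convex and at least one is not affine. There is a concave function $\ell_0\in C^2(Y)$ with $\ell_0'>0$, depending only on $\varphi$, with the following properties. Write $y(u)=\ell_0^{-1}(u)$ for $u\in U=\ell_0(Y)$.*

*(i) For each $s$, the function $\Phi(z,u,s)=\ell_0'(y(u))\,\big(\varphi(z,s)-y(u)\big)$ is jointly convex on $\mathcal Z\times U$.*

*(ii) An outer function $\ell$ satisfies A3 if and only if $\chi=\ell\circ\ell_0^{-1}$ is convex and nondecreasing. Whenever $\mathbb E\varphi(Z,S)\in Y$,*
$$
\ell\big(\mathbb E\varphi(Z,S)\big)=\min\{\chi(u):u\in U,\ \mathbb E\,\Phi(Z,u,S)\le0\}. \tag{7}
$$

If $h$ takes values in a compact subinterval of $Y$, then $u$ can be confined to a compact interval and (7) is a lift. Since $\Phi$ does not depend on $\ell$, one variable serves all constraints that share the inner function.

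The hypothesis on $\varphi$ is essentially a normalization. By Step 1 of the proof, A3 with a nonconstant $\ell$ forces $\varphi$ or $-\varphi$ to be convex. For affine $\varphi$, the equation $u=\mathbb E\varphi$ is already a convex constraint.

Up to affine changes, $\varphi=z^2$ gives $\ell_0=\sqrt y$ and $\varphi=e^z$ gives $\ell_0=\log y$. The logistic loss $\varphi=\log(1+e^z)$ on $z<B$ gives $\ell_0=y^{\,1-e^{-B}\log(1+e^B)}$.

### D. Strongly Convex Compositions

**Theorem 2.** *Suppose that A2 holds and that, for some $\mu>0$, every $L_P$ is $\mu$-strongly convex. Then $L_P$ has a lift with finitely many variables and finitely many constraints.*

We may append $\frac\mu2\|x\|^2$ to $h$ as an extra coordinate. Therefore, under A1 and A2, $L_P+\frac\mu2\|x\|^2$ has a finite lift for every $\mu>0$. In particular, every level $t>0$ has a finite $\kappa$-representation for every $\kappa>1$.

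### E. Compositions with No Lift

The size of these representations cannot be kept bounded.

**Theorem 3.** *Consider example (2), and fix $k\ge0$ and $\kappa\ge1$.*

*(i) For all sufficiently small $t>0$, no convex system with $k$ variables and batch size one $\kappa$-represents the level $t$, however many constraints it has.*

*(ii) Fix also $b$ and $J$. For all sufficiently small $t>0$, no convex system with $k$ variables, batch size $b$ and $J$ constraints $\kappa$-represents the level $t$.*

*In particular, this composition has no lift.*

After $\ell$ is smoothly cut off outside $[0,1]^2$, the constraint $L_P\le t$ meets all the assumptions of [1]. The origin is a Slater point for every $P$. The system in the theorem may depend on $t$, and its integrands need not be smooth or computable.

Parts (i) and (ii) cannot be merged, because two samples and infinitely many constraints always suffice under A1, A2 and $\ell\in C^3$. Indeed, $L_P$ is the maximum of its tangents. The tangent at $x_0$ is affine in $x$ and is a $C^2$ function of $m=\mathbb E_P[(h,\nabla h)(x_0;\xi)]$. It therefore equals the maximum over $m_0$ of its linearization at $m_0$ minus $C\|m-m_0\|^2$, and this last term is a two-sample expectation.

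We now turn to example (3). Fix $\kappa>1$ and restrict $s$ to $S_N=\{1/N,2/N,\dots,1\}$. Let $k_N$ be the least $k$ such that every level $t>0$ is $\kappa$-represented by some system with $k$ variables and batch size one.

**Theorem 4.** *(i) We have $k_N\le2\lceil\log_2N\rceil$ and $N\le\big(4(k_N+3)^6\big)^{k_N+2}$. Thus $k_N=\Omega(\log N/\log\log N)$, and (3) has no lift.*

*(ii) For laws of $(Z,S)$ on $\mathbb R\times S_N$, put $\rho=\ell(\mathbb E[e^Z(1,S,S^2)])$. Let $U\subset\mathbb R^k$ be convex, possibly unbounded, and let each $\Phi_j(z,u,s)$ be convex in $(z,u)\in\mathbb R\times U$. Say that $u$ accepts a law if $\mathbb E\Phi_j(Z,u,S)\le0$ for all $j$. Suppose that every law with $\rho\le1$ is accepted by some $u$, and every accepted law has $\rho\le\kappa$. Then $k\ge\log_2N$.*

Part (ii) removes the compactness requirement for reformulations of the type (7). Batch size one is essential in Theorem 4, by (4).

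## IV. Conclusion

Convex compositional constraints are strictly more expressive than convex expectation constraints with finitely many bounded auxiliary variables. The difference disappears under smoothness and strong convexity, and for a single inner mean under score convexity. Our results concern representability and give no lower bound on sample complexity. Two cases remain open: $d=1$ without A3, and $d=2$ with A3.

## Appendix A. Preliminary Results

We use three classical facts.

**F1 (approximate selection [17]).** Let $\Gamma$ assign to each point of a cube a nonempty convex subset of a Euclidean space, and suppose that its graph is compact. For every $\varepsilon>0$ there is a continuous map whose graph lies within distance $\varepsilon$ of the graph of $\Gamma$.

**F2 (covering dimension [18]).** The space $\mathbb R^D$ has open covers of arbitrarily small mesh in which each point lies in at most $D+1$ members. If each point of $[0,1]^M$ lies in at most $M$ members of a finite open cover, then some member meets two opposite facets.

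**F3 (Tarski–Seidenberg [19]).** Let a subset of $\mathbb R^m$ be defined by $J$ polynomial inequalities of degree at most $b$. Its projection to a coordinate plane is a Boolean combination of polynomial sign conditions, whose number and degrees are bounded in terms of $m,J,b$ alone. The uniformity follows by treating the coefficients as additional variables.

## Appendix B. Intermediate Results

The following lemma drives the lower bounds. If there are many more independent parameters than auxiliary variables, then one lifted point must serve many values of one parameter.

**Lemma 1.** *Let $\mathcal X\subset\mathbb R^2$, and consider a convex system with $k$ variables and any batch size. Put $M=(k+3)^2$. Let $P_\theta$, $\theta\in[0,1]^M$, be laws on a fixed finite set that depend continuously on $\theta$. Suppose that distinct points $x^1,\dots,x^M$ lie in the projection of $K(P_\theta)$ for every $\theta$.*

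*Then for every $N\ge1$ and $\eta\in(0,1)$ there are an index $i$ and a point $w=(x,u)$ such that*
$$
x\in(1-\eta)x^i+\eta\operatorname{conv}\{x^1,\dots,x^M\},
$$
*and the set*
$$
T=\{\tau\in S_N:\ w\in K(P_\theta)\text{ for some }\theta\text{ with }\theta_i=\tau\}
$$
*has at least $N(\eta/M)^{k+2}$ elements.*

*Proof.* Let $\Gamma(\theta)$ be the set of tuples $W=(w_1,\dots,w_M)$ in which $w_j\in K(P_\theta)$ projects to $x^j$. These sets are nonempty and convex. The graph of $\Gamma$ is compact, since each constraint is continuous in $(w,\theta)$. Define
$$
G(W)=(\bar w,\Sigma),\qquad \bar w=\frac1M\sum_jw_j,\qquad \Sigma=\sum_j(w_j-\bar w)(w_j-\bar w)^\top .
$$
This map takes values in $\mathbb R^D$, where $D+1=(k+3)(k+4)/2\le M$.

*Step 1: tuples with equal moments.* Take a continuous $f_\varepsilon$ from F1, and a cover of $\mathbb R^D$ of mesh $\varepsilon$ from F2. Pull the cover back by $G\circ f_\varepsilon$ and split each member into its connected components. These components are open in the cube, and each point lies in at most $M$ of them.

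Apply F2 to a finite subcover. Some component meets both $\{\theta_i=0\}$ and $\{\theta_i=1\}$ for some $i$. Being connected, it contains for each $\tau\in S_N$ a point $\theta^\tau$ with $\theta_i^\tau=\tau$. The values $G(f_\varepsilon(\theta^\tau))$ lie within $\varepsilon$ of each other.

Let $\varepsilon\to0$ along a subsequence on which $i$ is constant and all pairs $(\theta^\tau,f_\varepsilon(\theta^\tau))$ converge. We obtain points $\theta^\tau$ with $\theta^\tau_i=\tau$, and tuples $W^\tau\in\Gamma(\theta^\tau)$ that share one value $(\bar w,\Sigma)$.

*Step 2: packing.* All points $w_j^\tau$ lie in the affine space $\bar w+\operatorname{range}\Sigma$, whose dimension is at most $k+2$. Choose affine coordinates there so that $\bar w=0$ and $\Sigma$ is the identity. Then $\|w_j^\tau\|\le1$. For $\|v\|\le1/M$,
$$
v=\sum_j\Big(\frac1M+\langle v,w_j^\tau\rangle\Big)w_j^\tau
$$
is a convex combination. Hence the ball $B_\tau$ of radius $\eta/M$ centered at $(1-\eta)w_i^\tau$ satisfies
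$$
B_\tau\subset(1-\eta)w_i^\tau+\eta\operatorname{conv}\{w_1^\tau,\dots,w_M^\tau\}\subset K(P_{\theta^\tau}).
$$
All $N$ balls lie in the unit ball. Comparing volumes, some point $w$ lies in at least $N(\eta/M)^{k+2}$ of them. The first inclusion gives the claim about $x$. ∎

## Appendix C. Proof of Theorem 1

*Step 1: monotonicity.* Assume A3. Each $y\in Y$ is a finite average of values of $\varphi$, so
$$
z\mapsto\varepsilon^{-1}\big[\ell\big((1-\varepsilon)y+\varepsilon\varphi(z,s)\big)-\ell(y)\big]
$$
is convex. Letting $\varepsilon\downarrow0$ shows that $\ell'(y)\varphi(\cdot,s)$ is convex. Some $\varphi(\cdot,s)$ is convex and not affine, so $\ell'\ge0$ on $Y$.

*Step 2: construction of $\ell_0$.* Call $(a,a',a'')$ a *jet* if, for some point $z$, direction $e$ and label $s$,
$$
\varphi(z+\tau e,s)=a+a'\tau+\tfrac12a''\tau^2+o(\tau^2).
$$
Then $a''\ge0$. The direction $e=0$ is allowed. For $y\in I$ define
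$$
Q(y)=\sup\Big\{\sum_ip_i\frac{(a_i')^2}{a_i''}\ :\ \sum_ip_ia_i=y\Big\}\in[0,\infty],
$$
where the supremum is over finite mixtures of jets. We use $0/0=0$ and $c/0=\infty$ for $c>0$. Mixing two mixtures shows that $Q$ is concave.

A convex function of one variable is locally absolutely continuous and has a second-order expansion almost everywhere. So some jet has $a'\ne0$. Concavity then gives $Q>0$ on $Y$. It also shows that either $Q$ is finite on $I$, or $Q\equiv\infty$ on $Y$. Fix $y_0\in Y$ and define $\ell_0$, up to an additive constant, by
$$
\ell_0'(y)=\exp\Big(-\int_{y_0}^y\frac{dv}{Q(v)}\Big).
$$

*Step 3: proof of (i).* If $Q\equiv\infty$ on $Y$, then $\ell_0$ is affine and the claim is clear. Otherwise $Q$ is locally Lipschitz on $Y$. Put $m(u)=\ell_0'(y(u))$. With $Q$ and $Q'$ evaluated at $y(u)$,
$$
y'=\frac1m,\qquad m'=-\frac1Q,\qquad m''=\frac{Q'}{mQ^2}\quad\text{a.e.}
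$$

Restrict $\Phi$ to a line $(z+\tau e,\,u+\tau\beta)$, and write $\gamma(\tau)=\varphi(z+\tau e,s)$. The case $\beta=0$ is clear, so let $\beta\neq0$. The distributional second derivative of the restriction is a measure. Its singular part is $m$ times that of $\gamma''$, so it is nonnegative. Its density is
$$
m\gamma''-\frac{2\beta\gamma'}{Q}+\frac{\beta^2}{mQ^2}\big[Q+Q'\cdot(\gamma-y)\big]. \tag{8}
$$

For almost every $\tau$, the triple $(\gamma,\gamma',\gamma'')$ is a jet. By concavity, the bracket is at least $Q(\gamma)\ge(\gamma')^2/\gamma''$. If $\gamma''>0$, then (8) is at least $(m\gamma''-\beta\gamma'/Q)^2/(m\gamma'')\ge0$. If $\gamma''=0$, finiteness of $Q$ forces $\gamma'=0$, and (8) is again nonnegative. This proves (i).

*Step 4: necessity in (ii).* Assume A3. Take a point $y\in Y$ at which $\ell'$ is differentiable, and a mixture of jets with mean $y$. Move the $i$th score along its direction at speed $\lambda_i$. Convexity of (6) gives
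$$
\ell'(y)\sum_ip_i\lambda_i^2a_i''+\ell''(y)\Big(\sum_ip_i\lambda_ia_i'\Big)^2\ge0 .
$$
Choose $\lambda_i=a_i'/(a_i''+\varepsilon)$, and put $q=\sum_ip_i(a_i')^2/(a_i''+\varepsilon)$. The first sum is at most $q$ and the second equals $q$. Since $\ell'\ge0$, we get $\ell''(y)\ge-\ell'(y)/q$ whenever $q>0$.

Letting $q\to Q(y)$ gives $\ell''+\ell'/Q\ge0$ almost everywhere. The locally Lipschitz function $\chi'(\ell_0(y))=\ell'(y)/\ell_0'(y)$ has derivative $(\ell''+\ell'/Q)/\ell_0'\ge0$ almost everywhere. Thus $\chi$ is convex, and it is nondecreasing by Step 1.

*Step 5: sufficiency in (ii).* Let $\chi$ be convex and nondecreasing. The constraint in (7) says that $\mathbb E\varphi\le y(u)$, which proves (7). By continuity, (7) also holds, with an infimum, when $\mathbb E\varphi$ is the left endpoint of $I$.

Partial minimization of a convex program preserves convexity. So (6) is convex, provided that its inner mean never equals the right endpoint of $I$. If it does, each $\varphi(\cdot,s_i)$ attains its maximum on the open set $\mathcal Z$ and is constant. Then (6) is constant. ∎

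## Appendix D. Proof of Theorem 2

We approximate $h$ by finitely many prototypes, fix their probabilities by linear constraints, and absorb the remainder into the strong convexity.

*Step 1: constants.* The functions $H=\mathbb E_P[h(\cdot;\xi)]$ form a bounded subset of $C^2(\mathcal X)$. Put $G_H(x,y)=\ell(H(x)+y)$. There is a constant $\Lambda$ with $\|\nabla^2G_H\|\le\Lambda$ for all $H$, $x\in\mathcal X$ and $\|y\|_\infty\le1$.

By uniform continuity of $\nabla\ell$ and $\nabla^2\ell$ on compact sets, there is $\delta_0\in(0,1]$ such that $\nabla_{xx}^2G_H\succeq\frac34\mu I$ for all $H$ and $\|y\|_\infty\le\delta_0$. Put $2C=4\Lambda^2/\mu+\Lambda+\mu/2$. Since $2\Lambda st\le\frac\mu4s^2+\frac{4\Lambda^2}{\mu}t^2$, the function
$$
G_H(x,y)+C\|y\|^2+C\|v\|^2 \tag{9}
$$
has Hessian at least $\frac\mu2I$ in $(x,y,v)$ when $\|y\|_\infty\le\delta_0$. Let $B$ be a common $\|\cdot\|_\infty$-Lipschitz constant of the functions $y\mapsto G_H(x,y)+C\|y\|^2$ on $[-1,1]^d$.

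*Step 2: the lift.* Let $0<\delta\le\delta_0$, to be chosen below. By A2, we can partition $\Xi$ into Borel cells $\Xi_1,\dots,\Xi_D$, with representatives $\xi_i$, so that the remainder
$$
e(x;\xi)=h(x;\xi)-h(x;\xi_i),\qquad \xi\in\Xi_i,
$$
is small: each component $e_l$, its gradient and its Hessian have norm at most $\delta$ on $\mathcal X$. Let $\mathbf 1(\xi)\in\mathbb R^D$ be the vector of cell indicators. For $c$ in the probability simplex, put $H_c=\sum_ic_ih(\cdot;\xi_i)$.

The auxiliary variables are $c$ in the simplex, $y,v\in[-\delta,\delta]^d$, and $\sigma\in[0,\frac\delta2\max_{\mathcal X}\|x\|^2]$. The constraints are
$$
\mathbb E[\mathbf 1(\xi)-c]=0,\qquad \mathbb E\big[\pm(e_l(x;\xi)-y_l)+\tfrac\delta2\|x\|^2-\sigma\big]\le0\quad(1\le l\le d).
$$
Their integrands are affine or convex. The objective integrand is
$$
\begin{aligned}
\Phi_0={}&\ell(H_c(x)+y)+C\|y\|^2+C\|v\|^2-2C\langle v,e(x;\xi)\rangle\\
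&+B\big(\sigma-\tfrac\delta2\|x\|^2\big)+C'\langle c,\,c-\mathbf 1(\xi)\rangle .
\end{aligned}
$$

*Step 3: convexity.* The Hessian of $-2C\langle v,e\rangle-\frac{B\delta}2\|x\|^2$ in $(x,v)$ has norm $O(\delta)$, with a constant depending only on $B,C,d$. Choose $\delta$ so that this norm is at most $\mu/4$, and then fix the partition. By (9), the Hessian of $\Phi_0$ in $(x,y,v)$ is at least $\frac\mu4I$.

The last term of $\Phi_0$ adds $2C'I$ to the $c$-block. All other second derivatives are bounded independently of $C'$ and $\xi$, and $\Phi_0$ is linear in $\sigma$. By the Schur complement criterion, $\Phi_0$ is jointly convex for large $C'$.

*Step 4: exactness.* Fix $x$ and $P$, and put $\bar e=\mathbb E[e(x;\xi)]$. At a feasible point, the $C'$-term has mean zero and $H_c(x)+\bar e=\mathbb E[h(x;\xi)]$. Moreover,
$$
\sigma-\tfrac\delta2\|x\|^2\ge\|y-\bar e\|_\infty,\qquad \|v\|^2-2\langle v,\bar e\rangle\ge-\|\bar e\|^2 .
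$$
By the choice of $B$,
$$
\mathbb E\Phi_0\ \ge\ \ell(H_c(x)+y)+C\|y\|^2+B\|y-\bar e\|_\infty-C\|\bar e\|^2\ \ge\ L_P(x).
$$
Equality holds at the feasible point $c=\mathbb E[\mathbf 1(\xi)]$, $y=v=\bar e$, $\sigma=\frac\delta2\|x\|^2$. ∎

## Appendix E. Proof of Theorem 3

Let $M=(k+3)^2$, and use the points $x^1,\dots,x^M$ of Sec. II-C. Since $g_i(x^i)>0$, there are $\eta,\gamma\in(0,1)$, depending only on $M$, such that $g_i\ge\gamma$ on $(1-\eta)x^i+\eta\mathcal X$ for all $i\le M$.

Write a small level as $t=\varepsilon^\pi/(2M)^{1+\pi}$ with $\varepsilon\in(0,1)$. For $\tau\in[0,1]$ put
$$
\alpha(\tau)=\frac{\varepsilon^{\pi\tau}}{2M},\qquad\beta(\tau)=\frac{\varepsilon^{1-\tau}}{2M},\qquad\text{so that}\quad \alpha(\tau)\beta(\tau)^\pi=t .
$$
Let $P_\theta$ have masses $\alpha_i=\alpha(\theta_i)$ and $\beta_i=\beta(\theta_i)$ for $i\le M$, with the remaining mass at $0$. Then $L_{P_\theta}\le t$ on $\mathcal X$.

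Suppose that a system $\kappa$-represents $t$. For an integer $N$ chosen below, Lemma 1 gives $i$, $w$ and $T$. The second inclusion in (5) shows that
$$
w\in K(P)\quad\Longrightarrow\quad \alpha_i\beta_i^\pi\le\kappa t/\gamma . \tag{10}
$$

*Proof of (i).* Choose $N$ with $N(\eta/M)^{k+2}\ge2$. Then $T$ contains two points $\tau<\tau'$. For batch size one, the constraints are linear in $P$. So $w$ is feasible for the average of the two corresponding laws. This average satisfies
$$
\alpha_i\beta_i^\pi\ \ge\ 2^{-1-\pi}\alpha(\tau)\beta(\tau')^\pi\ \ge\ 2^{-1-\pi}\,t\,\varepsilon^{-\pi/N}.
$$
For small $\varepsilon$, this contradicts (10).

*Proof of (ii).* Consider all laws $P$ on the $2M+1$ samples above for which $w\in K(P)$. Let $A\subset\mathbb R^2$ be the set of their pairs $(\alpha_i,\beta_i)$. With $w$ fixed, each of the $J$ constraints is a polynomial inequality of degree at most $b$ in the masses.

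Describe $A$ by F3, and let $F$ be the product of the nonzero polynomials in the description. The boundary of $A$ lies in $\{F=0\}$. The degree of $F$ is at most some $\Delta=\Delta(M,J,b)$, so $F$ has at most $E=(\Delta+1)^2$ terms. These bounds do not depend on $N$, $w$ or $\varepsilon$. Choose $N$ with $N(\eta/M)^{k+2}>E^2$.

Put $\kappa'=2\kappa/\gamma$. For $\tau\in T$, we have $(\alpha(\tau),\beta(\tau))\in A$, while $(\kappa'\alpha(\tau),\beta(\tau))\notin A$ by (10). Hence
$$
F\big(\lambda_\tau\alpha(\tau),\beta(\tau)\big)=0\qquad\text{for some }\lambda_\tau\in[1,\kappa'].
$$
At this zero both coordinates are positive. Order the nonzero terms of $F$ by absolute value. There are at least two, and the ratio of the largest to the second largest lies in $[1,E]$.

Since $|T|>E^2$, two distinct points $\tau,\tau'\in T$ have the same ordered pair of leading terms. Let $(e_1,e_2)\ne(0,0)$ be the difference of their exponent vectors. Its entries are integers of absolute value at most $\Delta$. Dividing the two ratios gives
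$$
(\lambda_\tau/\lambda_{\tau'})^{e_1}\,\varepsilon^{(\pi e_1-e_2)(\tau-\tau')}\in[1/E,\,E].
$$
Since $|\tau-\tau'|\ge1/N$,
$$
|\pi e_1-e_2|\,\log(1/\varepsilon)\le N(\log E+\Delta\log\kappa').
$$
As $\pi$ is irrational, $|\pi e_1-e_2|$ has a positive lower bound depending only on $\Delta$. The inequality therefore fails for small $\varepsilon$. ∎

## Appendix F. Proof of Theorem 4

*Upper bound in (i).* Let $\nu=\lceil\log_2N\rceil$. Let $\sigma_1$ be $s$ minus the midpoint of its range, and let $\sigma_{j+1}$ be $|\sigma_j|$ minus the midpoint of its range. Then $|\sigma_j|$ takes $\lceil N/2^j\rceil$ equally spaced values, so $|\sigma_\nu|$ is constant. Write $\sigma^\pm=[\pm\sigma]_+$ and iterate the identity
$$
(\sigma-\tilde\sigma)^2=(|\sigma|-|\tilde\sigma|)^2+4\sigma^+\tilde\sigma^-+4\sigma^-\tilde\sigma^+ .
$$
Substitution in (4) gives $L_P=4\sum_{j\le\nu}\mathbb E[\omega\sigma_j^+]\,\mathbb E[\omega\sigma_j^-]$.

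Use $2\nu$ variables $u_j^\pm\in[-B,0]$ and the convex constraints
$$
\mathbb E\big[\omega\,\sigma_j^\pm e^{-u_j^\pm}-1\big]\le0,\qquad 4\sum_je^{u_j^++u_j^-}\le\kappa t .
$$
These imply $L_P\le\kappa t$. Conversely, if $L_P\le t$, take $e^{u_j^\pm}=\max\{\mathbb E[\omega\sigma_j^\pm],e^{-B}\}$. All the means lie in $[0,1]$, so each product grows by at most $e^{-B}$. The constraints therefore hold once $4\nu e^{-B}\le(\kappa-1)t$.

*Lower bound in (i).* Put $k=k_N$, $M=(k+3)^2$ and $\eta=1/(4M^2)$. Suppose that $N>(4M^3)^{k+2}$. Define
$$
x^j=\Big(2-\frac jM,\ 1+\frac{j^2}{M^2}\Big),\qquad z_i(x)=1-2\big[M^2(x_2-1)-2iM(2-x_1)+i^2\big].
$$
Then $z_i(x^j)=1-2(i-j)^2$, and both partial derivatives of $z_i$ are negative.

Choose $R$ with $e^R>4\kappa M^2N^2$. For small enough $c>0$, and for each $i\le M$ and $\tau\in S_N$, there is a sample $\xi_{i,\tau}\in[0,1]^4$ with $s=\tau$ and $\omega(x;\xi_{i,\tau})=c\,e^{Rz_i(x)}$. Let $P_\theta$ give this sample the mass
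$$
\tfrac1M\big[1-2N|\theta_i-\tau|\big]_+ ,
$$
and put the remaining mass on a sample with $r_0=0$.

For each $i$, at most one $\xi_{i,\tau}$ has positive mass. For $i\ne i'$, we have $z_i(x^j)+z_{i'}(x^j)\le0$. By (4), $L_{P_\theta}(x^j)\le c^2$ for all $j$ and $\theta$.

Apply Lemma 1 to a system that $\kappa$-represents $t=c^2$. The set $T$ contains two distinct points $\tau,\tau'$, and the point $w=(x,u)$ satisfies $z_i(x)\ge1-2\eta M^2=\frac12$. By linearity, $w$ is feasible for the average $\bar P$ of the two corresponding laws. This average gives mass $1/(2M)$ to each of $\xi_{i,\tau}$ and $\xi_{i,\tau'}$. By (4),
$$
L_{\bar P}(x)\ge\frac{c^2e^R}{4M^2N^2}>\kappa t ,
$$
which contradicts (5).

*Proof of (ii).* Suppose that $N>2^k$, and choose $\eta\in(0,\frac12)$ with $N\eta^k>1$. Let $S$ be uniform on $S_N$. Let $Z_\tau$ equal $R$ on $\{S=\tau\}$ and $-R$ elsewhere. By the identity (4), the law of $(Z_\tau,S)$ has $\rho\le1$, so some $u_\tau$ accepts it.

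Let $V=\operatorname{conv}\{u_\tau:\tau\in S_N\}$. The $N$ sets $(1-\eta)u_\tau+\eta V$ lie in $V$. Comparing volumes in the affine hull of $V$, two of them share a point $u$. Call their indices $\tau\ne\tau'$.

By joint convexity, $u$ accepts a law whose score is at least $(1-2\eta)R$ on $\{S=\tau\}$. It also accepts such a law for $\tau'$. By linearity it accepts their average, which has
$$
\rho\ge\frac{e^{2(1-2\eta)R}}{4N^4}.
$$
This exceeds $\kappa$ for large $R$, a contradiction. ∎

## References

[1] S. T. Thomdapu, Harshvardhan and K. Rajawat, "Stochastic compositional gradient descent under compositional constraints," arXiv:2012.09400.

[2] Z. Akhtar, A. S. Bedi and K. Rajawat, "Conservative stochastic optimization with expectation constraints," arXiv:2008.05758.

[3] M. Wang, E. X. Fang and H. Liu, "Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions," *Math. Program.*, 2017.

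[4] Z. Zhang and G. Lan, "Optimal algorithms for convex nested stochastic composite optimization," arXiv:2011.10076.

[5] S. Yang, W. You, Z. Zhang and E. X. Fang, "Stochastic compositional optimization with compositional constraints," arXiv:2209.04086.

[6] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

[7] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: the optimized certainty equivalent," *Math. Finance*, 2007.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[9] L. Losonczi, "Subadditive Mittelwerte," *Arch. Math.*, 1971.

[10] Z. Páles and P. Pasteczka, "On the Jensen convex and Jensen concave envelopes of means," *Arch. Math.*, 2021.

[11] G. Debreu, "Least concave utility functions," *J. Math. Econom.*, 1976.

[12] J. Finocchiaro, R. Frongillo and B. Waggoner, "Unifying lower bounds on prediction dimension of consistent convex surrogates," arXiv:2102.08218.

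[13] J. W. Helton and J. Nie, "Sufficient and necessary conditions for semidefinite representability of convex hulls and sets," *SIAM J. Optim.*, 2009.

[14] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, 2018.

[15] L. Danzer and B. Grünbaum, "Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee," *Math. Z.*, 1962.

[16] P. Hrubeš, "On the nonnegative rank of distance matrices," *Inform. Process. Lett.*, 2012.

[17] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[18] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
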